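# Path Independence in Principal Component Analysis for Arbitrary Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) is *path independent* when adding components to the mean and removing them from the whole space give the same subspaces. Alfaro, Aydın, Bullitt, Ladha and Valencia proved such a property for trees and remarked that it is rare outside Euclidean space. We determine all of its smooth instances.

The lines may be the geodesics of any reversible spray on a manifold of dimension $n\ge2$, and the loss may be any smooth function with a nondegenerate minimum along the diagonal. We assume no metric, no symmetry of the loss, and no relation between the loss and the lines. We prove that, up to coordinates and reweighting of the data, there are exactly $n+5$ models in which the mean always lies on the best-fitting line. Three are the Euclidean, elliptic and hyperbolic ones. The other $n+2$ have asymmetric losses, built from Gaussian, Poisson, multinomial and hyperbolic secant deviances. In dimension two, all seven models are path independent. In higher dimensions, only the first three are. The same lists apply to low-rank approximation, where the starting point is fixed.

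## 1. Introduction

Classical PCA can be run in two directions. The *forward* method starts at the mean and adds the most useful direction at each step. The *backward* method (BPCA) starts from the whole space and discards the least useful one. By the spectral theorem they give the same subspaces.

For non-Euclidean data the analyst usually has to choose. Principal geodesic analysis (Fletcher et al. (2004)) works forward. Huckemann and Ziezold (2006) found that on a sphere the best geodesic can miss the intrinsic mean. Marron et al. (2010) and Damon and Marron (2014) argued for working backward, and Pennec (2018) proposed optimizing over entire flags.

Alfaro et al. (2012) showed that no choice is needed for the tree-lines of Wang and Marron (2007), grown from a fixed starting tree. They called this *path independence*, and suggested that theirs might be the first non-Euclidean example. This raises the question of which other examples exist. In particular, can a failure of path independence be repaired by designing a better loss?

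Some positive results are known. Best subspaces are nested for the loss $\sin^2 d$ on spheres (Marsland et al. (2019), Tabaghi et al. (2023)) and for $\sinh^2 d$ on hyperbolic space (Tabaghi et al. (2023)). In a separate literature, Ho and Van Dooren (2008) showed that Kullback–Leibler matrix factorization preserves row and column sums, which places the mean in the fitted subspace. Each of these results starts from a particular geometry and a particular loss.

In this paper both are unknown. We show that the first requirement of path independence, that the mean lie on the best line, already determines them up to a finite list. It is enough to test this requirement on data sets of three nearby points. The lines are forced to be straight in suitable coordinates, so on shape spaces and on positive definite matrices no smooth nondegenerate loss can repair geodesic PCA. On the other hand, the loss need not be a function of any distance. Our results concern smooth spaces and losses. They do not cover discrete spaces, such as the tree space itself, or losses such as the $\ell_1$ distance.

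Several classical ideas enter the proofs. The connection attached to a loss is that of Eguchi (1992). The vector fields in Proposition 3.3 are torse-forming in the sense of Yano (1944). The bundle in Proposition 3.4 is the projective tractor bundle (Bailey et al. (1994)). The exponential families that we reach are known: see Casalis (1996) for simple quadratic variance functions and Hassairi (1993) for their $n+3$ projective orbits. Those works assume a form for the variance function. Here it is derived from PCA, and we do not use their classifications.

Section 2 gives the definitions and the models. Section 3 classifies the cases in which the mean lies on the best line. Section 4 treats the equivalence of forward and backward PCA, and Section 5 gives applications. All proofs are in the Appendix.

## 2. Forward and Backward PCA with a General Loss

**Definition 2.1.** A **geometry** is a smooth manifold $M$ of dimension $n\ge2$ with a reversible spray, such that each exponential map is a homeomorphism from its domain onto $M$. A reversible spray is an equation $\ddot y=Z(y,\dot y)$, smooth for $\dot y\neq0$, with $Z(y,sv)=s^2Z(y,v)$ for all real $s$. The images of its nonconstant maximal solutions are the **lines**.

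Thus $M$ is contractible, lines are closed, and two distinct points lie on exactly one line. Examples are open convex sets, Hadamard manifolds, and convex neighborhoods in any manifold with an affine connection.

The **subspaces** of dimensions $0$ and $1$ are the points and the lines. A geometry is **straight** if it is an open subset of $\mathbb{RP}^n$ whose lines are its nonempty intersections with projective lines. A straight geometry has subspaces of every dimension, defined in the same way.

**Definition 2.2.** A **loss** is a smooth function $D:M\times M\to[0,\infty)$ such that:

1. $D(x,x)=0$.
2. The Hessian $g_x$ of $D(x,\cdot)$ at $x$ is positive definite.
3. For each point $o$ and each neighborhood $U$ of $o$, there is $c>0$ with $D(x,y)\ge c$ for all $y\notin U$ and all $x$ close enough to $o$.

A **data set** is a finite list of points $x_i$ with weights $w_i>0$. The **cost** of a subspace $S$ is
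$$\sum_i w_i\inf_{y\in S}D(x_i,y).$$
A subspace is **best** if it has least cost in its dimension. A best point plays the role of the mean.

A flag $S_0\subset\dots\subset S_{n-1}$ is **forward** if $S_0$ is best and each later $S_k$ has least cost among the $k$-subspaces containing $S_{k-1}$. It is **backward** if $S_{n-1}$ is best and each earlier $S_k$ has least cost among the $k$-subspaces of $S_{k+1}$. We consider flags when $n=2$ or $M$ is straight, so that subspaces of all dimensions are defined.

**Definition 2.3.** The pair $(M,D)$ is **centered** if every data set has a best point lying on a best line. It is **path independent** if every data set has a flag that is both forward and backward. Either property holds **locally** if each point has a neighborhood such that it holds for all data sets in that neighborhood.

For $n=2$ the two properties coincide. Neither changes when $D(x,y)$ is multiplied by a positive function of $x$, since this only reweights the data.

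The Bregman divergence of a convex function $\varphi$ is $\varphi(x)-\varphi(y)-d\varphi_y(x-y)$. Its metric is $g=\operatorname{Hess}\varphi$. We always write $V=g^{-1}$. For an exponential family, $V$ is the variance function.

**Definition 2.4.** The **models** $(M_0,D_0)$ of dimension $n$ are the following, all with straight lines.

* **Elliptic:** $\mathbb{RP}^n$ with the loss $\sin^2d(x,y)$.
* **Hyperbolic:** the Klein ball with the loss $\sinh^2d(x,y)$.
* **Gaussian–Poisson**, for $0\le k\le n$: the set $\mathbb R^k\times(0,\infty)^{n-k}$ with the Bregman divergence of
$$\varphi=\tfrac12\sum_{i\le k}y_i^2+\sum_{i>k}y_i\log y_i,\qquad V(\xi,\xi)=\sum_{i\le k}\xi_i^2+\sum_{i>k}y_i\xi_i^2.$$
The case $k=n$ is the **Euclidean** model.
* **Multinomial:** the open simplex on $n+1$ categories with the Bregman divergence of
$$\varphi=\sum y_i\log y_i,\qquad V(\xi,\xi)=\sum y_i\xi_i^2-\Big(\sum y_i\xi_i\Big)^2.$$
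* **Multinomial–secant:** the product of the open simplex on $n$ categories and $\mathbb R$, with the Bregman divergence of
$$\varphi=\sum y_i\log y_i+t\arctan t-\tfrac12\log(1+t^2).$$
Here $V(\xi,\xi)=\sum y_i\xi_i^2-(\sum y_i\xi_i)^2+(1+t^2)\xi_t^2$.

There are $n+5$ models, of which $n+3$ are Bregman models. Costs and flags are defined on $\mathbb{RP}^n$ just as on a straight geometry.

We say that $(M,D)$ is **modeled on** $(M_0,D_0)$ if there are a smooth open embedding $\Phi:M\to M_0$ taking lines into lines, and a smooth function $\kappa>0$, such that near the diagonal
$$D(x,y)=\kappa(x)\,D_0(\Phi x,\Phi y).\tag{2.1}$$

**Proposition 2.5.**

(a) *In the Euclidean, elliptic and hyperbolic models, every data set has a flag of best subspaces.*

(b) *In every Bregman model, best subspaces exist in all dimensions, and each of them contains the weighted average of the data.*

(c) *A pair modeled on any model is locally centered. A pair modeled on one of those in* (a) *is locally path independent.*

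(d) *No pair is modeled on two different models.*

Part (a) is known, and the Poisson and multinomial cases of (b) are essentially the observation of Ho and Van Dooren. Our main task is the converse.

## 3. When the Mean Lies on the First Component

For each $x$, define a vector field and a closed one-form in the variable $y$ by
$$E_x=-\operatorname{grad}_gD(x,\cdot),\qquad \omega_x=g(E_x,\cdot)=-dD(x,\cdot).$$
In any chart, $E_x(y)=x-y+O(|x-y|^2)$. One may think of $E_x$ as the pull that the observation $x$ exerts on the mean.

Along a line $L$, let $N_p=T_pM/T_pL$. We write $[v]$ for the class of $v$ in $N_p$, and $G_p$ for the quotient metric induced by $g$. Statements involving several points are understood for points in a small neighborhood of an arbitrary point of $M$.

Two-point data sets already tie the lines to the loss.

**Lemma 3.1.** *Suppose that the best point of any two nearby weighted points lies on their line. Then:*

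**(A)** *$E_x(y)$ is tangent to the line through $x$ and $y$.*

*Moreover, the lines are the unparametrized geodesics of the unique torsion-free connection $\nabla$ with $\nabla E_x=-\mathrm{Id}+O(|x-y|^2)$.*

Next we add a third point of small weight. It moves both the best point and the best line, and the two motions must agree.

**Lemma 3.2.** *If $(M,D)$ is locally centered, then the following hold for every line $L$.*

**(B)** *For $p,m\in L$ there is a linear map $\Lambda:N_p\to N_m$ such that $[E_x(m)]=\Lambda[E_x(p)]$ for all $x$ with $E_x(p)\perp L$.*

**(C)** *In any chart in which lines are straight, write $E_x(y)=\lambda(x,y)(x-y)$ with $\lambda(x,x)=1$. If $m\in L$ and the linear function $\xi$ is constant on $L$, then $p\mapsto\lambda(p,m)V_p(\xi,\xi)$ is affine on $L$.*

The next three propositions assume only (A), (B) and (C). Derivatives are taken in $y$.

**Proposition 3.3.** *Near the diagonal there are smooth functions $\mu(x,y)=1+O(|x-y|^2)$ and $\nu(x,y)$ such that*
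$$\nabla_eE_x=-\mu e+\alpha_x(e)E_x,\qquad\alpha_x=\nu\,\omega_x,\tag{3.1}$$
*and $d\alpha_x=0$. The functions $\nu(x,y)$ and $\nu_0(y):=\nu(y,y)$ vanish together. Where $\nu_0\ne0$, the form $\tau=d\log|\nu_0|$ satisfies*
$$(\nabla_eg)(u,v)=\tau(e)g(u,v)+\tau(u)g(e,v)+\tau(v)g(e,u),\qquad \nu\,(\mu-\tau(E_x))=\nu_0.\tag{3.2}$$

The closedness of $\alpha_x$ straightens the lines.

**Proposition 3.4.** *There are a vector space $W$ of dimension $n+1$ and a smooth map $x\mapsto\hat x\in W\setminus\{0\}$ whose projectivization $\Phi$ identifies $M$ with a straight geometry. In an affine chart with $\hat x=\kappa(x)(1,x)$ and $\kappa>0$, the **normalized loss** $D(x,y)/\kappa(x)$ has*
$$E_x(y)=\lambda(x,y)(x-y),\qquad d\log\lambda=\alpha_x,\qquad\lambda=1+O(|x-y|^2).\tag{3.3}$$

**Proposition 3.5.**

(a) *If $\nu_0\not\equiv0$, then $(M,D)$ is modeled on the elliptic or the hyperbolic model.*

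(b) *If $\nu_0\equiv0$, then $(M,D)$ is modeled on one of the $n+3$ Bregman models.*

The last step shows that a model admits no further kinds of observation. A function $f\ge0$ can be treated as an observation which contributes $\inf_Sf$, times its weight, to the cost of $S$.

**Proposition 3.6.** *Let $(M,D)$ be modeled on $(M_0,D_0)$. Let $f\ge0$ be smooth on $M$, with a nondegenerate zero at $x$, and bounded away from zero outside each neighborhood of $x$. Suppose that for all $a,b\in M$ and all weights, the observations $D(a,\cdot),D(b,\cdot),f$ have a best point on a best line. Then $f$ is a constant multiple of $D_0(\Phi x,\Phi\,\cdot)$ on all of $M$.*

Together these give the main theorem.

**Theorem 3.7.** *Let $M$ be a geometry of dimension $n\ge2$ and let $D$ be a loss. Then $(M,D)$ is locally centered if and only if it is modeled on one of the $n+5$ models, and that model is unique. If $(M,D)$ is centered, then (2.1) holds on all of $M\times M$. The hypotheses need only be checked on data sets of at most three points.*

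## 4. Equivalence of PCA and BPCA

Theorem 3.7 settles dimension two. It also shows that if best subspaces are nested, then $M$ is straight, however subspaces of dimension two or more are defined.

For $n\ge3$, path independence is on its face a weaker demand than nestedness, because the common flag need not contain a best line of $M$. Nevertheless it implies (A), (B), (C) and one more condition.

**Proposition 4.1.** *Let $M$ be straight, $n\ge3$, and $(M,D)$ locally path independent. Then* (A), (B) *and* (C) *hold. Moreover, in any chart in which lines are straight, the metrics $G_p$ along a line are scalar multiples of one another.*

**Theorem 4.2.** *Let $D$ be a loss on a geometry $M$.*

(a) *If $n=2$, then $(M,D)$ is locally path independent if and only if it is modeled on one of the seven models.*

(b) *If $n\ge3$ and $M$ is straight, then $(M,D)$ is locally path independent if and only if it is modeled on the Euclidean, elliptic or hyperbolic model.*

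*In both cases, path independence for all data sets implies (2.1) on all of $M\times M$.*

In tree-line PCA all subspaces share a fixed starting point. The smooth counterpart is approximation by linear subspaces. Let $M\subset\mathbb R^n$ be open and convex, with $n\geq2$, and let
$$K=\{s(1,x):s>0,\ x\in M\}.$$
Then $M$ is the set of rays of the cone $K$, and rank $k+1$ fits are $k$-subspaces of $M$. A **ray loss** is a smooth function $\Delta$ on $K\times M$ such that $(x,y)\mapsto\Delta(s(1,x),y)$ is a loss for each $s>0$. Its dependence on the size $s$ of an observation is otherwise arbitrary.

**Theorem 4.3.** *Suppose that every data set in $K$ has a best rank-one fit contained in a best rank-two fit. Then, everywhere,*
$$\Delta(s(1,x),y)=\kappa(s,x)\,D_0(\Phi x,\Phi y)$$
*for one of the $n+5$ models, a projective map $\Phi$ and a function $\kappa>0$. If instead every data set in $K$ has a flag that is both forward and backward, the same conclusion holds with a model allowed by Theorem 4.2.*

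## 5. Applications

**Example 5.1 (Shapes and covariance matrices).** Beltrami's theorem states that a Riemannian metric whose geodesics are straight in local coordinates has constant curvature. So by Theorem 3.7, if the lines are the geodesics of a metric of nonconstant curvature, then no loss is locally centered. This applies to positive definite matrices of size at least two with the affine-invariant metric. It also applies to every convex neighborhood in Kendall's space of planar shapes with at least four landmarks. Asymmetric, anisotropic and location-dependent losses all fail, already on three data points.

**Example 5.2 (Counts and compositions).** Fit affine subspaces to positive compositions by Kullback–Leibler divergence. For any number of parts, every best subspace contains the average composition. For three parts, forward and backward PCA agree. For four or more parts, they disagree on some data set of three points. The same holds for positive vectors under the Poisson deviance, with agreement in dimension two and failure from dimension three on.

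## 6. Appendix

In local arguments we fix $o\in M$ and shrink a neighborhood of $o$ finitely many times. For $x$ near $o$, the function $D(x,\cdot)$ is strictly convex on a fixed coordinate ball. By Definition 2.2(3), a data set near $o$ therefore has exactly one best point. It is a nondegenerate minimum, and it is the only zero of $\sum w_iE_{x_i}$ near $o$. We also use that $x\mapsto E_x(y)$ is a diffeomorphism from a neighborhood of $y$ onto a neighborhood of $0$ in $T_yM$.

### Proof of Proposition 2.5

(a) The Euclidean and elliptic cases are the spectral theorem, applied to the covariance matrix and to the second moment matrix of unit representatives.

In the hyperbolic case, place the data on the hyperboloid $x_0^2-x_1^2-\dots-x_n^2=1$, and move a best point to $(1,0,\dots,0)$. Stationarity and a rotation make the second moment matrix diagonal, with entries $s_0$ and $s_1\ge\dots\ge s_n$. A subspace with Lorentz-orthonormal normals $h_1,\dots,h_r$ costs $\sum_{i,j}s_ih_{ji}^2$. The spatial parts of the $h_j$ have Gram matrix at least the identity. So the cost is at least $s_{n-r+1}+\dots+s_n$, and the coordinate flag attains all these bounds.

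(b) Each $D_0(x,\cdot)$ has compact sublevel sets. Hence $\sum w_iD_0(x_i,p_i)$ attains its minimum over tuples $(p_i)$ lying in a common $k$-subspace, and best subspaces exist.

Let $S$ be any best subspace, with nearest points $p_i$. Then $x_i-p_i$ is $g_{p_i}$-orthogonal to $S$. The formulas of Definition 2.4 show that $V(\xi,\xi)$ is affine on each level set of $\xi$. Let $\xi$ be constant on $S$. By polarization, the vector field $V_p\xi$ agrees on $S$, modulo vectors tangent to $S$, with an affine map $Y(p)$. The points $p_i+\varepsilon Y(p_i)$ lie in a common $k$-subspace, so
$$0=\sum w_i\,g_{p_i}(x_i-p_i,Y(p_i))=\sum w_i\,\xi(x_i-p_i).$$
This holds for every such $\xi$, so the weighted average lies in $S$.

(c) We may take $\kappa=1$ and $M\subset M_0$. Let the losses agree on $U\times U$, where $o\in U$. By Definition 2.2(3), there is a neighborhood $U_1$ of $o$ such that, if $x\in U_1$ and $S$ meets $U_1$, both infima over $S$ are attained in $U$. They are therefore equal. For data close enough to $o$, a subspace missing $U_1$ costs more than any subspace through $o$, for both losses. So $M$ and $M_0$ have the same best subspaces. Finally, a flag of best subspaces is both forward and backward.

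(d) On a small open set, the functions $D_0(\cdot,y)$ span a space of dimension at most $n+2$ in a Bregman model. In the elliptic and hyperbolic models the dimension is $(n+1)(n+2)/2>n+2$. These last two losses are symmetric, so an identity (2.1) between them forces $\kappa$ to be constant. Then $\Phi$ is a homothety, which the signs of the curvatures forbid.

Suppose (2.1) holds locally between two Bregman models, with variance functions $V$ and $V'$. The map $\Phi$ preserves lines, so it is projective, with some denominator $\ell$. Comparing the fields $E_x$ shows that $\kappa$ is proportional to $\ell$. As $\det d\Phi$ is proportional to $\ell^{-n-1}$, the function $\det V$ is proportional to $\ell^{n+2}\,(\det V')\circ\Phi$. Hence the homogenizations of $\det V$ and $\det V'$ in degree $n+2$ are linearly equivalent up to scale.

For the Gaussian–Poisson models, this form has exactly one repeated linear factor, of multiplicity $k+2$. For the multinomial model it has $n+2$ distinct real factors. For the multinomial–secant model it has a pair of nonreal factors. These patterns are all different. ∎

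### Proof of Lemma 3.1

Given $z\in T_yM\setminus\{0\}$, define $c(s)$ for small $s$ by $E_{c(s)}(y)=sz$. For $s<0<s'$, the point $y$ is the best point of $c(s),c(s')$ with weights $s',-s$. So these three points are collinear. Varying $s$ and $s'$ separately shows that $c$ runs along a single line. Since $c'(0)=z$, this proves (A).

In a chart, write
$$E_x(y)=(x-y)+\tfrac12\Gamma_y(x-y,x-y)+O(|x-y|^3)$$
with $\Gamma_y$ symmetric. A connection satisfies $\nabla E_x=-\mathrm{Id}+O(|x-y|^2)$ exactly when its Christoffel symbols are $\Gamma$. Differentiating the definition of $c$ twice gives $c''+\Gamma(c',c')=0$ at $s=0$. Thus the covariant acceleration of every line is everywhere tangent to it. ∎

### Proof of Lemma 3.2

Work in a convex neighborhood for $\nabla$ in which the functions $D(x,\cdot)$ have positive definite $\nabla$-Hessians. The minimizer $p$ of $D(x,\cdot)$ on $L$ is then unique and nondegenerate, and it is characterized by $E_x(p)\perp L$.

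Choose $a,b\in L$ close to $m$, on opposite sides of it. By (A), there are weights with $w_aE_a(m)+w_bE_b(m)=0$. This data set has best point $m$ and best line $L$.

Parametrize the lines near $L$ by their intersections with transversals at $a$ and $b$. A tangent vector to this family at $L$ is a section $Y$ of $N$, determined by the arbitrary values $Y(a)$ and $Y(b)$. The cost is smooth on the family. Its Hessian at $L$ is
$$w_aG_a(Y(a),Y(a))+w_bG_b(Y(b),Y(b)),$$
which is positive definite.

Now add the observation $f=D(x,\cdot)$ with weight $\varepsilon$, and put $F=-\operatorname{grad}f$. Since $f\ge0$, a line that costs no more than $L$ passes arbitrarily near $a$ and $b$ as $\varepsilon\to0$. By the implicit function theorem, for small $\varepsilon$ the best line $L_\varepsilon$ is unique and depends smoothly on $\varepsilon$. The same holds for the best point $m_\varepsilon$.

The derivative of $\min_Lf$ in the direction $Y$ is $df_p(Y(p))$. So the velocity $J$ of $L_\varepsilon$ at $\varepsilon=0$ is determined by
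$$w_aG_a(J(a),Y(a))+w_bG_b(J(b),Y(b))=G_p([F(p)],Y(p))\quad\text{for all }Y.\tag{6.1}$$

The field $w_aE_a+w_bE_b$ vanishes at $m$ and is tangent to $L$ along $L$. Its derivative at $m$ therefore induces a map $-H$ of $N_m$, and the velocity of $m_\varepsilon$ satisfies $H[\dot m]=[F(m)]$. By hypothesis $m_\varepsilon\in L_\varepsilon$, so $[\dot m]=J(m)$. Hence
$$[F(m)]=HJ(m).\tag{6.2}$$
By (6.1), $J$ is a linear function of $[F(p)]$. This proves (B).

In a straight chart, $N$ is a fixed vector space and the $Y$ are the affine maps $L\to N$. Regard $G_p$ as a map $N\to N^*$. Then (6.1) gives $J(m)=Q(p)G_p[F(p)]$, where $Q(p):N^*\to N$ is affine in $p$. Since $[x-m]=[x-p]$, equation (6.2) reads
$$\lambda(x,m)[x-p]=\lambda(x,p)\,HQ(p)G_p[x-p].$$
Let $x\to p$ along each direction orthogonal to $L$. This gives $\lambda(p,m)G_p^{-1}=HQ(p)$. The form $G_p^{-1}$ is the restriction of $V_p$ to $N^*$, so (C) follows. ∎

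### Proof of Proposition 3.3

We often omit the subscript $x$. Let $L$ be a geodesic with affine parameter $t$, velocity $T$, and $L(0)=p$. Call $\{x:E_x(p)\perp T\}$ the *fiber* over $p$.

*Step 1: equation (3.1).* Differentiate (B) in $m$ at $m=p$, using the connection induced on $N$. On the fiber, $[\nabla_TE_x](p)$ is then a linear function of $z=E_x(p)\in T^\perp$. By Lemma 3.1 it is $O(|z|^2)$, so it vanishes.

Thus, off the diagonal, every nonzero vector orthogonal to $E$ is an eigenvector of $\nabla E$. These vectors share one eigenvalue, which we call $-\mu$. By (A), $E$ is also an eigenvector. This gives (3.1) off the diagonal.

For smoothness, take a $g$-orthonormal frame and use $(y,z)$ as coordinates, with $z=E_x(y)$. The $(1,2)$ entry of $\nabla E$ is smooth and equals $\nu z_1z_2$. It vanishes where $z_1z_2=0$, so it is a smooth multiple of $z_1z_2$. Hence $\nu$ extends smoothly. The $(1,1)$ entry then extends $\mu$, with $\mu=1+O(|z|^2)$.

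Let $C=\nabla g$. We have
$$(\nabla_e\omega)(u)=C(e,E,u)-\mu g(e,u)+\nu\,\omega(e)\omega(u).$$
Since $\omega$ is closed and $E$ takes all small values, $C$ is totally symmetric.

*Step 2: a function that is constant on the fiber.* Write $\alpha_T=\alpha(T)$, $\omega_T=\omega(T)$ and $\gamma=g(T,T)$ along $L$. By (3.1), $[E]'=\alpha_T[E]$. Trivialize $N$ by parallel transport. Then every nonzero vector is an eigenvector of the linear map $\Lambda$, and the eigenvalue belonging to $[E_x(p)]$ is $\exp\int_0^t\alpha_T$. So $\Lambda$ is scalar, and
$$\text{the function } t\mapsto\alpha_T \text{ is the same for all } x \text{ in the fiber.}\tag{6.3}$$
By continuity this includes $x=p$. Also
$$\omega_T'=C(T,T,E)-\mu\gamma+\alpha_T\omega_T.\tag{6.4}$$
Now $\alpha_T=\nu\omega_T$ and $\omega_T(0)=0$. Comparing $\alpha_T'(0)$ for $x$ and for $p$ gives
$$\nu\,\big(\mu\gamma-C(T,T,E)\big)=\nu_0\gamma\qquad\text{whenever }T\perp E.\tag{6.5}$$
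The bracket is positive near the diagonal, so $\nu$ and $\nu_0$ vanish together. In particular $d\alpha=0$ over the interior of $\{\nu_0=0\}$. By continuity, it remains to work where $\nu_0\ne0$.

*Step 3: the form $\tau$.* Define $\tau_y$ to be the differential of $\mu-\nu_0/\nu$ with respect to $z$ at $z=0$. The linear part of (6.5) is $C(T,T,z)=\tau(z)\gamma$ for $z\perp T$. So the cubic form $C(T,T,T)-3\tau(T)g(T,T)$ has zero tangential derivative on the unit sphere. Being odd, it vanishes. This is the first identity of (3.2) for this $\tau$. Then (6.5) gives the second:
$$\sigma:=\mu-\tau(E)=\nu_0/\nu.$$

Let $\theta$ be the one-form on $M$ obtained by evaluating $d_y\log|\nu(x,y)|$ at $x=y$. On the diagonal $\sigma=1$ and $d\sigma=\tau$. Hence
$$\tau=d\log|\nu_0|-\theta.\tag{6.6}$$

*Step 4: $\theta=0$.* Substituting (3.2) in (6.4) gives, all along $L$,
$$\alpha_T'=\Big(\frac{\nu'}{\nu}+2\tau(T)\Big)\alpha_T+\alpha_T^2-\nu_0\gamma.$$
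Since $\alpha_T'(0)=-\nu_0\gamma\ne0$, we have $\alpha_T\neq0$ for small $t\ne0$. By (6.3), $\nu'/\nu$ is the same for all $x$ in the fiber at these $t$, and hence at $t=0$. That is,
$$d\nu(T)=\nu\,\theta(T)\qquad\text{whenever }T\perp E.\tag{6.7}$$
For such $T$, (6.6) and (6.7) give $d\sigma(T)=\sigma\tau(T)$. The definition of $\sigma$ gives $d\sigma(T)=d\mu(T)-(\nabla_T\tau)(E)+\mu\tau(T)$. Therefore
$$d\mu(T)=(\nabla_T\tau)(E)-\tau(T)\tau(E).\tag{6.8}$$

Differentiating (3.1) gives the curvature of $\nabla$:
$$R(e,u)E=(d\mu-\mu\alpha)(u)\,e-(d\mu-\mu\alpha)(e)\,u+d\alpha(e,u)E.$$
Take the trace in $e$, with $u=T\perp E$. Using $d\alpha=d\nu\wedge\omega$ and (6.7), we get
$$\operatorname{Ric}(T,E)-(n-1)\,d\mu(T)=d\alpha(E,T)=-\nu\,\theta(T)\,g(E,E).$$
By (6.8) the left side is linear in $E\in T^\perp$, while the right side is $O(|E|^2)$. So both vanish, and $\theta=0$.

Now (6.6) gives $\tau=d\log|\nu_0|$. By (6.7), $d\nu$ vanishes on $\ker\omega$, so $d\alpha=0$. ∎

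### Proof of Proposition 3.4

Since $\alpha_x$ is closed, there is $\lambda$ near the diagonal with $d\log\lambda=\alpha_x$ and $\lambda(x,x)=1$. As $\alpha_x=O(|x-y|)$, we have $\lambda=1+O(|x-y|^2)$.

Put $X_x=E_x/\lambda$ and $\rho_x=\mu/\lambda$. Then $\nabla X_x=-\rho_x\mathrm{Id}$, and the trace of the curvature gives $\operatorname{Ric}(e,X_x)=(n-1)\,d\rho_x(e)$. So $(X_x,\rho_x)$ is parallel for the connection
$$\widetilde\nabla_e(X,\rho)=\Big(\nabla_eX+\rho e,\ d\rho(e)-\tfrac1{n-1}\operatorname{Ric}(e,X)\Big)$$
on $TM\oplus\mathbb R$. At a point $y$, the values of these sections include $(0,1)$, and their first components fill a neighborhood of zero. They therefore span the fiber, and $\widetilde\nabla$ is flat. As $M$ is simply connected, the parallel sections form a space $W$ of dimension $n+1$.

Let $\hat y\in W$ be the section whose value at $y$ is $(0,1)$. Then $d\hat y(e)$ is the section whose value at $y$ is $(e,0)$. So $\Phi$ is a local diffeomorphism. Along a geodesic, $\hat y''=-\operatorname{Ric}(T,T)\,\hat y/(n-1)$. So $\Phi$ takes lines into projective lines.

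Suppose $\Phi a=\Phi b$ with $a\ne b$. Choose $b'$ near $b$ and off the line $ab$. The line $ab'$ maps into the projective line through $\Phi b$ and $\Phi b'$. Since $\Phi$ is a straight chart near $b$, the line $ab'$ passes through $b$, a contradiction. So $\Phi$ is injective. The preimage of a projective line through $\Phi a$ is exactly the line through $a$ with the corresponding tangent. Thus $M$ is straight.

The section $(X_x,\rho_x)$ has value $(0,1)$ at $x$, so it is $\hat x$. Hence $\hat x=d\hat y(X_x(y))+\rho_x(y)\hat y$. In the affine chart this says
$$X_x(y)=\frac{\kappa(x)}{\kappa(y)}(x-y).$$
Dividing $D$ by $\kappa(x)$ divides $g_y$ by $\kappa(y)$, and so multiplies $E_x(y)$ by $\kappa(y)/\kappa(x)$. This gives (3.3). ∎

Conditions (A), (B) and (C) are unchanged by this normalization. For the normalized loss, $\nabla$ is the ordinary derivative and $\mu=\lambda$. The form $\alpha_x$ is the same as before, and $\nu_0$ is multiplied by $\kappa$.

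### Proof of Proposition 3.5(a)

Use the normalized loss near a point where $\nu_0\ne0$. Put $\varphi=1/\nu_0$, so that $\tau=-d\varphi/\varphi$.

Let $p=m+tT$ and $\xi(T)=0$. Since $V\xi\perp T$, (3.2) gives
$$\frac d{dt}V_p(\xi,\xi)=-C(T,V\xi,V\xi)=-\tau(T)V_p(\xi,\xi).$$
So $V_p(\xi,\xi)$ is proportional to $\varphi(p)$ along the line. By (C), $\lambda(p,m)\varphi(p)$ is affine in $t$. From $d\log\lambda=\nu\omega$ we get
$$\lambda(p,m)=1-\tfrac12\nu_0(m)\,g_m(T,T)\,t^2+O(t^3).$$
The vanishing of the second derivative at $t=0$ now says $\operatorname{Hess}\varphi=g$. The first identity of (3.2) becomes
$$\varphi\,\varphi_{ijk}+\varphi_i\varphi_{jk}+\varphi_j\varphi_{ik}+\varphi_k\varphi_{ij}=0,$$
that is, $(\varphi^2)_{ijk}=0$. So $\varphi(y)^2=q(y,y)$ for a symmetric bilinear form $q$ on $W$, where $y$ stands for $(1,y)$.

For the original loss this reads $q(\hat y,\hat y)=\nu_0(y)^{-2}$. Hence $q$ is the same throughout a component of $\{\nu_0\ne0\}$. At a boundary point of that component, the right side would be unbounded and the left side bounded. So the component is all of $M$.

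Since $\operatorname{Hess}\varphi$ is positive definite, $q$ is positive definite if $\varphi>0$, and has signature $(1,n)$ if $\varphi<0$. In the second case $\Phi(M)$ lies in the Klein ball $\{q>0\}$.

Return to the normalized loss, and put
$$s=\varphi(y)+d\varphi_y(x-y)=q(x,y)/\varphi(y).$$
Then $ds=g(x-y,\cdot)$, so $\omega=\lambda\,ds$. The second identity of (3.2) gives $\nu=1/(\lambda s)$. Hence $d\log\lambda=ds/s$, and
$$\lambda=\frac{s}{\varphi(x)}=\frac{q(x,y)}{\varphi(x)\varphi(y)}.$$
This is $\cos d(x,y)$ in the first case and $\cosh d(x,y)$ in the second. Integrating $dD=-\omega=-\varphi(x)\lambda\,d\lambda$ gives $D=\frac12\varphi(x)(1-\lambda^2)$, as required. ∎

### Proof of Proposition 3.5(b)

Here $\lambda=1$, so the normalized loss satisfies $d_yD=-g_y(x-y,\cdot)$. It is enough to find an affine chart that contains $M$, places it in a model domain, and gives $V$ the form listed in Definition 2.4.

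*Step 1: $V$ defines a product on $W^*$.* By (C), $\partial_e^2V(\xi,\xi)=0$ whenever $\xi(e)=0$. Fix a point and let $P_j(e,\xi)=\partial_e^jV(\xi,\xi)$. Differentiating the previous identity in $y$ shows that $P_j$ and its $e$-derivatives up to order $j-2$ vanish on $\{\xi(e)=0\}$.

For $n\ge2$, the quadratic form $\xi(e)$ in $(e,\xi)$ is irreducible and indefinite. It therefore divides every polynomial that vanishes on its real zeros. By induction, $\xi(e)^{j-1}$ divides $P_j$. Since $P_j$ is quadratic in $\xi$, we get $P_j=0$ for $j\ge4$, at every point. With the origin in $M$, Taylor's formula gives locally
$$V_y(\xi,\xi)=V_0(\xi,\xi)+P_1(y,\xi)+\xi(y)Q_2(y,\xi)+\xi(y)^2Q_3(y),\tag{6.9}$$
where $P_1,Q_2,Q_3$ are linear in $y$ and have degrees $2,1,0$ in $\xi$.

Let $\mathcal K=\{s\hat y:s>0,\ y\in M\}$, a connected open cone in $W$. For $p=s\hat y$ and $\xi\in W^*$ with $p(\xi)=0$, define $V_p(\xi,\xi)$ to be $s$ times the squared norm of the covector $\xi\circ d\hat y$ in the original metric. In every affine chart, this restricts to the inverse metric of the normalized loss.

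In the chart, $\xi\in W^*$ is an affine function vanishing at $y$, so its constant term is minus the value of its linear part at $y$. Substituting this for the explicit factors $\xi(y)$ in (6.9) and homogenizing gives an expression linear in $p$ and quadratic in $\xi$. Thus there is a commutative bilinear product on $W^*$ such that
$$V_p(\xi,\eta)=p(\xi\eta)\qquad\text{whenever }p(\xi)=p(\eta)=0.\tag{6.10}$$
By analytic continuation on the connected manifold $\{(p,\xi):p\in\mathcal K,\ p(\xi)=0\}$, one product serves on all of $\mathcal K$.

*Step 2: the symmetry of $C$.* Fix $p\in\mathcal K$ and $\chi\in W^*$ with $p(\chi)=1$, and use the chart $\chi=1$. Let $\xi,\eta,\zeta\in\ker p$, and put $l(\xi)=p(\chi\xi)$. At the point $p+v$, the covector $\eta$ is represented by $\eta-v(\eta)\chi$. So at $p$,
$$\partial_vV(\eta,\zeta)=v(\eta\zeta)-v(\eta)l(\zeta)-v(\zeta)l(\eta).$$
The vector $V\xi$ is the functional $p(\xi\,\cdot)-l(\xi)p$. Hence
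$$\partial_{V\xi}V(\eta,\zeta)=p(\xi(\eta\zeta))-l(\xi)V(\eta,\zeta)-l(\eta)V(\xi,\zeta)-l(\zeta)V(\xi,\eta).$$
The left side is $-C(V\xi,V\eta,V\zeta)$, which is symmetric. So $p$ annihilates
$$\mathcal R(\xi,\eta)\zeta:=\xi(\eta\zeta)-\eta(\xi\zeta)$$
whenever it annihilates $\xi,\eta,\zeta$. By analytic continuation this holds for every $p\ne0$. In particular, $\mathcal R(\xi,\eta)\eta\in\operatorname{span}(\xi,\eta)$ for all $\xi,\eta\in W^*$.

*Step 3: an associative algebra.* For $\eta\neq0$, the map $\xi\mapsto\mathcal R(\xi,\eta)\eta$ induces a scalar on $W^*/\mathbb R\eta$. The scalar is $1/n$ times the trace of this map, so it equals $\beta(\eta,\eta)$ for a symmetric bilinear form $\beta$. Set
$$\mathcal R'(\xi,\eta)\zeta=\mathcal R(\xi,\eta)\zeta-\beta(\eta,\zeta)\xi+\beta(\xi,\zeta)\eta.$$
Then $\mathcal R'(\xi,\eta)\eta=k(\xi,\eta)\eta$ for a bilinear form $k$, which is alternating. Polarization and the cyclic identity for $\mathcal R'$ give
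$$3\mathcal R'(\xi,\eta)\zeta=2k(\xi,\eta)\zeta+k(\xi,\zeta)\eta-k(\eta,\zeta)\xi.$$
The left side has trace zero in $\zeta$, because $\mathcal R(\xi,\eta)$ is a commutator and $\beta$ is symmetric. The right side has trace $(2n+4)k(\xi,\eta)$. Therefore $k=0$ and $\mathcal R'=0$.

Let $A=\mathbb R1\oplus W^*$, with unit $1$ and product $\xi*\eta=\xi\eta-\beta(\xi,\eta)1$. Let $L_\xi$ denote multiplication by $\xi$ in $A$. The commutator $[L_\xi,L_\eta]$ kills $1$. Since $\mathcal R'=0$, it sends $\zeta$ to $c(\xi,\eta,\zeta)1$ for some trilinear form $c$. The Jacobi identity for $L_\chi,L_\xi,L_\eta$, applied to $\zeta$ and read modulo $1$, is
$$c(\xi,\eta,\zeta)\chi+c(\eta,\chi,\zeta)\xi+c(\chi,\xi,\zeta)\eta=0.$$
As $\dim W^*\ge3$, this forces $c=0$. So $A$ is a commutative associative algebra of dimension $n+2$. From now on all products are taken in $A$.

Extend each $p\in\mathcal K$ to $A$ by $p(1)=0$. For the form $(u,v)\mapsto p(uv)$, the element $1$ is isotropic, and its orthogonal complement is $\ker p$. By (6.10), the form is positive definite on $\ker p/\mathbb R1$. Thus it has signature $(n+1,1)$.

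*Step 4: the list.* The algebra $A$ is a product of local algebras, which are mutually orthogonal. A positive definite factor has no nonzero element of square zero, and it is not $\mathbb C$. So it is $\mathbb R$. Hence $A=A_0\times\mathbb R^r$, where $A_0$ is local and carries the negative direction.

Let $e_1,\dots,e_r$ be the units of the real factors and let $e_0$ be the unit of $A_0$. The form is nondegenerate throughout the connected cone $\mathcal K$. So on all of $\mathcal K$,
$$y_j:=p(e_j)>0\quad(1\le j\le r),\qquad p(e_0)=-\sum y_j.$$

If $A_0=\mathbb R$, then $r=n+1$. In the chart $p(e_0)=-1$, the covector $dy_j$ is represented by $e_j+y_je_0$. So (6.10) gives $V(dy_i,dy_j)=y_i\delta_{ij}-y_iy_j$. This is the multinomial model.

If $A_0=\mathbb C$, then $r=n$, and the same formula holds in the same chart. There is one more coordinate, $t=p(\mathrm i)$, and $dt$ is represented by $\mathrm i+te_0$. We get $V(dt,dt)=1+t^2$ and $V(dt,dy_j)=0$. This is the multinomial–secant model.

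Otherwise the maximal ideal $\mathfrak m$ of $A_0$ is nonzero. Let $\mathfrak m^s$ be its last nonzero power. Totally isotropic subspaces have dimension at most one. So $\mathfrak m^s=\mathbb R\epsilon$, and the residue field is $\mathbb R$. If $s\ge3$, then $\mathfrak m^{s-1}$ would be a larger totally isotropic subspace. Hence $\mathfrak m^2\subset\mathbb R\epsilon$ and $\epsilon\mathfrak m=0$.

By nondegeneracy, $p(\epsilon)$ never vanishes on $\mathcal K$, and we choose $\epsilon$ to make it positive. The orthogonal complement of $\epsilon$ in $A_0$ is $\mathfrak m$, so the form is positive definite on $\mathfrak m/\mathbb R\epsilon$. Thus $\mathfrak m$ has a basis $\epsilon,u_1,\dots,u_k$ with $u_iu_j=\delta_{ij}\epsilon$, and $r=n-k$. In the chart $p(\epsilon)=1$, with coordinates $p(u_i)$ and $y_j$, equation (6.10) gives
$$V=\operatorname{diag}(1,\dots,1,y_1,\dots,y_{n-k}).$$
This is a Gaussian–Poisson model. ∎

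### Proof of Proposition 3.6

Take $\kappa=1$ and $M\subset M_0$. Put $F=-\operatorname{grad}f$ and $F_0=-\operatorname{grad}D_0(x,\cdot)$.

Let $L$ be a line passing close to $x$, and let $m$ be any point of $L$, near $x$ or not. Choose $a,b\in L$ close to $m$, as in the proof of Lemma 3.2. That proof used only that the third observation is smooth and nonnegative, and has a unique nondegenerate minimizer $p$ on $L$ which persists on nearby lines. So (6.1) and (6.2) hold for $F$. They also hold for $F_0$, with the same $H$, because the model is centered.

If $L$ passes through $x$, then $F(p)=0$, and so $[F(m)]=0$. Thus for every $m\ne x$, the vector $F(m)$ is tangent to the line $xm$, and so is $F_0(m)$. On a punctured neighborhood of $x$ we can therefore write $F=cF_0$ for a nonvanishing function $c$.

Now let $L$ pass close to $x$ but not through it. Then $f$ and $D_0(x,\cdot)$ have the same minimizer $p$ on $L$. Equations (6.1) and (6.2) give $[F(m)]=c(p)[F_0(m)]$ for every $m\in L$. Both vectors are tangent to the line $xm$, which is not tangent to $L$. So $F(m)=c(p)F_0(m)$.

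Hence $c$ is constant along all such lines near $x$, and is therefore constant near $x$. Every $m\ne x$ lies on such a line. So $df=c\,dD_0(x,\cdot)$ on $M$, and both functions vanish at $x$. ∎

### Proof of Theorem 3.7

Lemmas 3.1 and 3.2 and Propositions 3.3–3.5 give the model. They use only data sets of two or three points. Proposition 2.5 gives the converse and uniqueness. If $(M,D)$ is centered, Proposition 3.6 with $f=D(x,\cdot)$ gives (2.1) everywhere. ∎

### Proof of Proposition 4.1

Suppose that the data span a subspace $S$. Every member of a backward flag of dimension at least $\dim S$ has cost zero, so the flag passes through $S$. In particular, the best point of two nearby points lies on their line, and Lemma 3.1 gives (A). For three points spanning a plane $\Pi$, a common flag has $S_2=\Pi$. Its line is best in $\Pi$, and its point is best in $M$. So every plane, with the restricted loss, is locally centered for data sets of at most three points.

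Write $E_x(y)=\lambda(x,y)(x-y)$ in a straight chart. The restricted loss on a plane has the same $\lambda$. Let $x-p\perp L$ at $p$. Condition (B) in the plane spanned by $x$ and $L$ says that $\lambda(x,m)/\lambda(x,p)$ does not change as $x$ moves toward $p$. So this ratio equals $\lambda(p,m)$, whatever the plane. This proves (B) in $M$. Condition (C) in the planes says that
$$p\mapsto\lambda(p,m)/G_p(u,u)\ \text{ is affine on } L\text{, for every nonzero }u\in N.\tag{6.11}$$

It remains to compare the metrics $G_p$. Fix $u\ne0$ and $u'$ in $N$, and put $r(p)=G_p(u,u')/G_p(u,u)$. Let $\Pi$ be the plane spanned by $L$ and $u$. Take distinct nearby points $p_1,p_2,p_3\in L$, and identify points of $L$ with their affine parameters. Choose $(c_i)\ne0$ with
$$\sum c_i=\sum c_ip_i=0.$$
Let $v_i$ be the representative of $u$ that is $g_{p_i}$-orthogonal to $L$. For arbitrary $w_i^0>0$, consider the data set
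$$x_i=p_i+\frac{\varepsilon c_i}{w_i^0\,G_{p_i}(u,u)}\,v_i,\qquad w_i=\frac{w_i^0}{\lambda(x_i,p_i)}.$$
The nearest point to $x_i$ on $L$ is $p_i$. So the derivative of the cost at $L$, in the direction of an affine map $Y:L\to N$, is
$$-\varepsilon\sum c_i\,\frac{G_{p_i}(u,Y(p_i))}{G_{p_i}(u,u)}.\tag{6.12}$$

This vanishes for variations within $\Pi$. At $\varepsilon=0$, the line $L$ is the unique best line and is a nondegenerate minimum. As in Lemma 3.2, for small $\varepsilon$ the best line in $\Pi$ is the unique critical line near $L$, so it is $L$ itself. Its cost is positive, so the $x_i$ span $\Pi$. A common flag must therefore have $S_1=L$.

Since that flag is also forward, $L$ has least cost among all lines of $M$ through the best point $m_\varepsilon$. Taking $Y(p)=(p-m_\varepsilon)u'$ in (6.12), dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives
$$\sum c_i\,r(p_i)(p_i-m_0)=0.$$
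The point $m_0$ takes more than one value as the $w_i^0$ vary. Hence $(c_ir(p_i))$ satisfies the same two equations as $(c_i)$, and is a multiple of it. All $c_i$ are nonzero, so $r(p_1)=r(p_2)=r(p_3)$.

Thus $G_pu$ is parallel to $G_{p'}u$ for every $u$, and $G_p$ is a scalar multiple of $G_{p'}$. With (6.11), this shows that $\lambda(p,m)G_p^{-1}$ is affine in $p$, which is (C). ∎

### Proof of Theorem 4.2

Part (a) is Theorem 3.7. In (b), sufficiency is Proposition 2.5(c).

For necessity, Propositions 4.1 and 3.5 give a model. Proportionality of the metrics $G_p$ along lines is preserved by reweighting. It is also preserved by projective maps, which act on the spaces $N_p$ along a line by scalar multiples of one linear map. So in the model, $V(\xi,\xi)/V(\xi',\xi')$ must be constant along every line segment in $\Phi(M)$ on which $\xi$ and $\xi'$ are constant. For $n\ge3$ this fails near every point of each non-Euclidean Bregman model:

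* In a Gaussian–Poisson model with $k<n$, take the direction $(1,0,\dots,0,1)$, with $\xi=dy_n-dy_1$ and $\xi'=dy_2$.
* In the other two models, take the direction $(1,-2,1,0,\dots,0)$, with $\xi=dy_3-dy_1$. Let $\xi'=dy_4$ in the multinomial model and $\xi'=dt$ in the multinomial–secant model.

In each case $V(\xi,\xi)$ strictly increases while $V(\xi',\xi')$ is constant. Only three models remain.

Suppose now that path independence holds for all data sets. A plane through $x$ is modeled on the two-dimensional model of the same type. As in the proof of Proposition 4.1, any three observations in this plane have, within the plane, a best point on a best line. So Proposition 3.6 applies to $f=D(x,\cdot)$ on each such plane. Planes sharing a line through $x$ give the same constant, and hence all planes do. This proves (2.1) everywhere. ∎

### Proof of Theorem 4.3

Apply Theorem 3.7 or Theorem 4.2 to the loss $D(x,y)=\Delta((1,x),y)$. This gives the model and the map $\Phi$, which is projective because it preserves lines.

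Now fix $s$ and $x$, and let $f=\Delta(s(1,x),\cdot)$. Under the first hypothesis, or if $n=2$, Proposition 3.6 applies to $f$ directly. Under the second hypothesis with $n\ge3$, it applies on each plane through $x$, exactly as in the preceding proof. In both cases $f$ is a positive multiple of $D_0(\Phi x,\Phi\,\cdot)$. ∎
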